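\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage[lined,boxed]{algorithm2e}

\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\Enf}{\mathrm{Enf}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Ctl}{\mathrm{Control}}
\newcommand{\fin}{\mathit{end}}

\title{A complete control strategy algorithm and a complexity classification for finite alternating transition systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite alternating transition systems serve as abstractions of control systems with disturbances. Zhang, Zhu and Yang gave an algorithm that searches for a control strategy enforcing an LTL$_{-X}$ formula, and proved it complete for formulas that have a deterministic B\"uchi automaton. The classical theory of games handles all formulas, with doubly exponential time and plan size. This paper determines what each individual system requires. For every fixed finite, non-blocking system, with the formula and the valuation as input, the control problem is in P, PSPACE-complete, EXPSPACE-complete or 2EXPTIME-complete. The worst-case size of a smallest reactive plan for formulas of length $n$ is $\Theta(1)$, $n^{\Theta(1)}$, $2^{n^{\Theta(1)}}$ or $2^{2^{n^{\Theta(1)}}}$, where the constants depend on the system. The cases can be recognized in polynomial time. We give an algorithm that is complete for all LTL$_{-X}$ formulas and whose decision step and output meet these bounds on every such system.
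\end{abstract}

\section{Introduction}
A common way to design a controller for a temporal specification is to replace the control system by a finite abstraction and to solve the problem there. For systems with disturbance inputs, Pola and Tabuada \cite{PT} use alternating transition systems as abstractions. An abstraction is built once and may then be used for many specifications. It is therefore natural to ask how the cost of control grows with the specification when the abstraction is fixed.

Zhang, Zhu and Yang \cite{ZZY} consider specifications in LTL$_{-X}$, linear temporal logic without the next operator. Their algorithm calls the planner of Kabanza et al.\ \cite{KBS} and turns the resulting reactive plan into a control strategy. Their main theorem says that the algorithm is complete for \emph{total} formulas, that is, formulas recognized by deterministic B\"uchi automata. It gives no bound on the running time or on the plan, and the case of arbitrary formulas is left open.

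The restriction to total formulas can be removed by classical means. Games with $\omega$-regular objectives have finite-memory winning strategies \cite{BL}, and for LTL such strategies can be computed in doubly exponential time \cite{PR,Pit}. Over all systems this is optimal, since LTL synthesis is 2EXPTIME-complete \cite{PR,Ros}. Finer results are known when the formulas are restricted \cite{AL} or when there is only one player. The work closest to ours is that of Kuhtz and Finkbeiner \cite{KF}. They show that LTL model checking is PSPACE-hard on every graph that has a strongly connected component with two distinct cycles, and give lower complexity bounds from above (coNP, and NC in special cases) on the other graphs. We know of no corresponding classification for two players, either for complexity or for plan size.

This paper provides both. Fix any finite, non-blocking alternating transition system $T$, and let the formula and the valuation be the input. We show that the control problem for $T$ is in P, PSPACE-complete, EXPSPACE-complete or 2EXPTIME-complete. We also show that the plan size needed for formulas of length $n$ is $\Theta(1)$, $n^{\Theta(1)}$, $2^{n^{\Theta(1)}}$ or $2^{2^{n^{\Theta(1)}}}$, with constants depending on $T$. Both classifications are given by conditions on strongly connected components that can be tested in polynomial time. They yield an algorithm that is complete for all LTL$_{-X}$ formulas and is optimal for every $T$ on these two scales. The two classifications differ: some systems have a PSPACE-complete control problem and still need doubly exponential plans. Moreover, a single self-loop can raise the complexity from PSPACE to EXPSPACE, although the logic cannot count repetitions of a state.

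Our lower bounds compare binary addresses by temporal formulas, as in \cite{KV}. Two of the EXPSPACE-hard situations are related to the liveness problem for LTL \cite{KVa} and to checking finite-trace formulas on the prefixes of infinite executions \cite{BLTVW}. Our task is to find all the situations that cause hardness, to realize them without the next operator in an arbitrary system, and to give better algorithms whenever they are absent.

Section~2 states the control problem, and Section~3 recalls the results that we use. Section~4 introduces the classes of systems and the algorithm. Section~5 proves correctness, completeness and optimality, and ends with the main theorem. Section~6 concludes. The appendix constructs the formulas that describe Turing machine computations.

\section{Alternating transition system and control problem}
For a set $Z$, we write $Z^{*}$, $Z^{+}$ and $Z^{\omega}$ for the sets of finite, non-empty finite and infinite words over $Z$.

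\begin{definition}
An alternating transition system $T=(Q,A,B,\longrightarrow,O,H)$ has states $Q$, control labels $A$, disturbance labels $B$, transitions ${\longrightarrow}\subseteq Q\times A\times B\times Q$ and an observation function $H:Q\to O$. It is finite if $Q$, $A$ and $B$ are finite and non-empty. It is non-blocking if every $(q,a,b)$ has a successor. We put
\[
\Post(q,a)=\{r: q\xrightarrow{a,b}r\text{ for some }b\in B\}.
\]
A control strategy is a function $f:Q^{+}\to A$. Its outcomes from $q$ are the words $q_1q_2\cdots$ with $q_1=q$ and $q_{i+1}\in\Post(q_i,f(q_1\cdots q_i))$ for all $i$.
\end{definition}

All systems below are finite and non-blocking. As in \cite{ZZY}, strategies see the states, so $O$ and $H$ play no role.

LTL$_{-X}$ formulas over a finite set $\mathbb P$ of propositions are built with $\neg$, $\wedge$ and $\U$. The formula $\varphi_1\U\varphi_2$ holds at position $i$ of a word if $\varphi_2$ holds at some $j\ge i$ and $\varphi_1$ holds at $i,\dots,j-1$. We use $\Diamond$, $\Box$ and the other connectives as abbreviations. LTL has the next operator $\X$ in addition. The length $|\varphi|$ is the number of symbols of $\varphi$. Given a valuation $\Pi:Q\to2^{\mathbb P}$, a word $q_1q_2\cdots$ satisfies $\varphi$ if $\Pi(q_1)\Pi(q_2)\cdots$ does so at its first position. A strategy \emph{enforces} $\varphi$ from $q$ if all its outcomes from $q$ satisfy $\varphi$.

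\begin{definition}
A reactive plan is a finite set of rules $(i,q_i,a_i,N_i)$, one for each plan state $i$. Here $q_i\in Q$ is the label of $i$, $a_i\in A$, and $N_i$ consists of one plan state with label $r$ for each $r\in\Post(q_i,a_i)$. The outcomes of the plan are the label sequences of its infinite paths from plan state $1$. Its size is the number of plan states.
\end{definition}

A plan defines a strategy with the same outcomes from $q_1$. Conversely, a strategy may be viewed as an infinite plan whose plan states are histories. The plans of \cite{KBS,ZZY} may have several successors with the same label. Keeping one of them only removes outcomes, so this does not affect the least size of a plan.

\begin{problem}[$\Ctl(T)$]
Given an LTL$_{-X}$ formula $\varphi$, a valuation $\Pi$ and a state $q$ of $T$, is there a control strategy enforcing $\varphi$ from $q$?
\end{problem}

The version in \cite{ZZY} asks for some initial state. It is equivalent to this one, since we can try every $q$, or add to $\varphi$ a conjunct that holds only at $q$.

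Let $s_T(n)$ be the least number such that every positive instance with $|\varphi|\le n$ has an enforcing plan of size at most $s_T(n)$. Throughout, $n=|\varphi|$. Constants and polynomials may depend on $T$, except in Lemma~\ref{lem:recognize}. Hardness refers to polynomial-time many-one reductions.

\section{Some results on temporal logic and games}
We collect here the known results needed later.

\begin{theorem}\label{th:known}
The following hold.

(1) The truth of an LTL$_{-X}$ formula is unchanged when letters of a word are replaced by finite non-empty repetitions of themselves \cite{PW}.

(2) Whether a finite labeled graph has an infinite path from a given vertex that satisfies an LTL formula $\psi$ is decidable in polynomial space. If so, there is such a path $uv^{\omega}$ with $|uv|$ at most $2^{O(|\psi|)}$ times the size of the graph. LTL satisfiability is PSPACE-hard \cite{SC}.

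(3) An LTL formula of length $n$ has an equivalent deterministic parity automaton with $2^{O(n)}$ priorities whose states are strings of length $2^{O(n)}$. Its transitions and priorities are computable in space $2^{O(n)}$ \cite{VW,Pit}.

(4) Parity games are determined, with positional winning strategies for both players. A game of size $m$ with $d$ priorities can be solved in time $m^{O(d)}$ \cite{EJ,Zie}.

(5) Suppose that in every round an environment sets the input propositions and then a controller sets the output propositions. Deciding whether the controller can enforce a given LTL formula is 2EXPTIME-hard \cite{Ros}.
\end{theorem}

We also need a form of the stuttering principle of \cite{KS}.

\begin{lemma}\label{lem:pump}
Let $\psi$ be an LTL$_{-X}$ formula with at most $d$ nested until operators. For finite words $u,v$ and an infinite word $w$, the truth of $\psi$ on $uv^iw$ is the same for all $i>d$.
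\end{lemma}
\begin{proof}
We use induction on $\psi$. Only $\psi=\psi_1\U\psi_2$ needs an argument. Each position in $u$ or in the first $i-d$ copies of $v$ is followed by at least $d$ complete copies of $v$. By induction, the sequence of truth values of $(\psi_1,\psi_2)$ therefore has the form $u'(v')^{i-d}w'$, with $u',v',w'$ independent of $i$. The truth of $\psi$ is decided by the first pair, if any, in which $\psi_2$ is true or $\psi_1$ is false. This pair is the same for all $i>d$.
\end{proof}

\section{Control strategy algorithm based on strongly connected components}
We first remove two features that can hide the structure of $T$: self-loops and dominated control labels.

\begin{definition}
The arena $G$ of $T$ has the states of $Q$ and a new sink $\bar q$ for every $q\in Q$, with $\Pi(\bar q)=\Pi(q)$. For $q\in Q$, replace $q$ by $\bar q$ in each set $\Post(q,a)$. The inclusion-minimal sets so obtained are the moves of $q$. The only move of $\bar q$ is $\{\bar q\}$. The graph of $G$ has an edge from each state to every member of its moves.
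\end{definition}

In $G$ the controller picks a move and the disturbance picks a member of it. An infinite path is called a play. Strategies and plans of $G$ are defined as before, with moves in place of control labels.

\begin{lemma}\label{lem:arena}
An LTL$_{-X}$ formula can be enforced from $q\in Q$ in $T$ if and only if it can be enforced from $q$ in $G$. An enforcing plan of $G$ yields one of $T$ that is no larger. An enforcing plan of $T$ yields one of $G$ with at most $|Q|$ additional plan states.
\end{lemma}
\begin{proof}
We allow infinite plans, so that strategies are covered. Take a plan of $G$ and replace each move by a control label that gives rise to it. If plan state $i$ has label $r$ and a successor with label $\bar r$, replace that successor by $i$. Then delete the plan states labeled by sinks.

Conversely, take a plan of $T$ and a plan state $i$ with label $r$. Starting at $i$, follow successors with label $r$ as long as possible. If this ends at $j$, give $i$ the original control label and successors of $j$. If it never ends, replace the $r$-successor of $i$ by a looping plan state labeled $\bar r$. After doing so for all $i$, shrink each successor set to a move.

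In both directions, each new outcome has the same sequence of valuations as an old outcome, up to repetitions. Theorem~\ref{th:known}(1) applies.
\end{proof}

From now on we work in $G$. A \emph{blocker} of $q$ is an inclusion-minimal set that meets every move of $q$. The \emph{dual arena} $G^d$ has the blockers as its moves. The blockers of $G^d$ are the moves of $G$ \cite{EF}. Every member of a blocker lies in a move, and hence the two arenas have the same graph.

\begin{lemma}\label{lem:dual}
An $\omega$-regular set of plays can be enforced from $q$ in $G$ if and only if its complement cannot be enforced from $q$ in $G^d$.
\end{lemma}
\begin{proof}
Every move meets every blocker of the same state. So a strategy of $G$ and a strategy of $G^d$ always have a common outcome, which proves one direction.

Suppose that the set cannot be enforced in $G$. Apply Theorem~\ref{th:known}(4) to the product with a deterministic parity automaton. The disturbance has a winning strategy whose reply depends only on the history of states and the current move. After each history, its replies to the different moves form a set that contains a blocker. Choosing these blockers enforces the complement in $G^d$.
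\end{proof}

A \emph{component} is a strongly connected component of the graph. Reachability includes paths without edges.

\begin{definition}
A fork is a triple $(q,r,s)$ of states in one component such that $r$ and $s$ are distinct successors of $q$. It is conjunctive if some move of $q$ contains $r$ and $s$. It is disjunctive if some blocker of $q$ contains $r$ and $s$. It may be both, and it is neutral if it is neither.

A component is cyclic if it contains an edge, and branching if it contains a fork. A branching component $C$ is

$\bullet$ controlled if $\{r\}$ is a move of $q$ for every edge $(q,r)$ inside $C$;

$\bullet$ disturbed if $r$ lies in all moves of $q$ for every edge $(q,r)$ inside $C$;

$\bullet$ mixed if it is neither controlled nor disturbed;

$\bullet$ contested if it has a conjunctive fork and a disjunctive fork.

A choice state is a state with at least two moves. A component is active if a choice state is reachable from it.
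\end{definition}

The forks of a controlled component are disjunctive and not conjunctive. Those of a disturbed component are conjunctive and not disjunctive. Thus no component is both controlled and disturbed, and contested components are mixed. Passing to $G^d$ exchanges conjunctive with disjunctive, and controlled with disturbed. Neutral forks do occur: consider the pair $r,s$ at a state with moves $\{r,x\}$, $\{x,y\}$ and $\{y,s\}$.

\begin{definition}\label{def:classes}
The decision class of $T$ is

$\bullet$ D1 if there is no branching component;

$\bullet$ D2 if there is a branching component, none is mixed, and no path meets both a controlled and a disturbed component;

$\bullet$ D3 if no component is contested, but there is a mixed component or a path meeting both a controlled and a disturbed component;

$\bullet$ D4 if some component is contested.

The size class of $T$ is

$\bullet$ S1 if no active component is cyclic;

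$\bullet$ S2 if some active component is cyclic, but none is branching;

$\bullet$ S3 if there is an active branching component, and every branching component reachable from an active branching component is controlled;

$\bullet$ S4 otherwise.
\end{definition}

\begin{example}\label{ex:classes}
Let $Q=\{1,2,3\}$ and $A=\{a,b\}$. Put $\Post(1,a)=\{2\}$, $\Post(1,b)=\{3\}$ and $\Post(2,\cdot)=\Post(3,\cdot)=\{1\}$. This system is in D2 and S3. With $\Post(2,\cdot)=\{1,2\}$ instead, it is in D3 and S4. With $\Post(2,\cdot)=\{1,3\}$, it is in D4 and S4.

A system in D2 and S4 is given by $\Post(1,\cdot)=\{2,3,4\}$, $\Post(2,\cdot)=\Post(3,\cdot)=\{1\}$, $\Post(4,a)=\{4\}$ and $\Post(4,b)=\Post(5,\cdot)=\{5\}$.
\end{example}

A state can have exponentially many blockers. The following special case of a criterion from \cite{BGH} avoids listing them.

\begin{lemma}\label{lem:recognize}
A fork $(q,r,s)$ is disjunctive if and only if $q$ has moves $M,M'$ such that $r\in M\setminus M'$, $s\in M'\setminus M$, and $(M\cup M')\setminus\{r,s\}$ contains no move. Hence the classes of $T$ are computable in time polynomial in the size of $T$.
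\end{lemma}
\begin{proof}
If a blocker $Z$ contains $r$ and $s$, minimality gives moves with $M\cap Z=\{r\}$ and $M'\cap Z=\{s\}$. These are as required. Conversely, the complement of $(M\cup M')\setminus\{r,s\}$ meets every move and so contains a blocker. This blocker can meet $M$ only in $r$ and $M'$ only in $s$. All other conditions in Definition~\ref{def:classes} can be tested directly.
\end{proof}

The control strategy algorithm is Algorithm~\ref{alg}. Its steps (4) and (6) rest on the three lemmas that follow.

\begin{algorithm}
\caption{Control strategy algorithm}\label{alg}
(1) \textbf{input:} $T$, $\varphi$ and $\Pi$

(2) Construct $G$ and compute the classes of $T$

(3) \textbf{for all} $q\in Q$ \textbf{do}

(4) \quad Decide whether $\varphi$ can be enforced from $q$: use Lemmas~\ref{lem:flat} and~\ref{lem:controlled} in classes D1 and D2, and Lemma~\ref{lem:product} in classes D3 and D4

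(5) \quad \textbf{if} it can \textbf{then}

(6) \qquad Construct a plan of $G$: use Lemmas~\ref{lem:flat} and~\ref{lem:controlled} in classes S1--S3, and Lemma~\ref{lem:product} in class S4

(7) \qquad Return $q$ and the plan of $T$ given by Lemma~\ref{lem:arena}

(8) Return false
\end{algorithm}

The \emph{type} $\tp(w)$ of a play $w$ is the set of subformulas of $\varphi$ that it satisfies. For a state $q$ and a set $\tau$ of subformulas, define $F_q(\tau)$ from the bottom up. Propositions are evaluated at $q$, and Boolean connectives as usual. The formula $\psi_1\U\psi_2$ belongs to $F_q(\tau)$ if and only if $\psi_2$ does, or $\psi_1$ does and $\psi_1\U\psi_2\in\tau$.

For $h=q_1\cdots q_k$, put $F_h=F_{q_1}\circ\cdots\circ F_{q_k}$. Then $\tp(hw)=F_h(\tp(w))$. Let $\Enf(r,S)$ mean that some strategy from $r$ has only outcomes with types in $S$. Step (4) asks whether $\Enf(q,\{\tau:\varphi\in\tau\})$ holds.

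\begin{lemma}\label{lem:flat}
Let $C$ be a non-branching component and $r\in C$. There are $O(n)$ pairs $(h,r')$, where $h$ is a path in $C$ from $r$ of length $O(n)$ and $r'\notin C$ is a successor of its last state, such that the following hold for all $S$.

(1) $\Enf(r,S)$ can be decided in polynomial time from the answers to the questions $\Enf(r',F_h^{-1}(S))$ and at most one membership test in $S$.

(2) If $\Enf(r,S)$ holds, then any plans witnessing the positive answers can be combined, using $O(n)$ further plan states, into a plan witnessing $\Enf(r,S)$. With at most one exception, the types of its outcomes have the form $F_h(\tau)$, where $\tau$ is the type of an outcome of the plan for some $(h,r')$.

If $C$ is not cyclic, $O(n)$ can be replaced by $O(1)$.
\end{lemma}
\begin{proof}
If $C$ is not cyclic, take $h=r$. Then $\Enf(r,S)$ holds exactly when some move of $r$ consists of states $r'$ with $\Enf(r',F_r^{-1}(S))$.

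Otherwise $C$ is a simple cycle $v$, written starting at $r$. Consider the game whose positions are the non-empty prefixes $h$ of $v^{n+2}$, where $v^{n+2}r$ is identified with $v^{n+1}r$. The players move as in $G$. A step from $h$ to $r'\notin C$ ends the game, and the controller wins if $\Enf(r',F_h^{-1}(S))$ holds. An infinite play is won if $\tp(v^{\omega})\in S$. This type can be computed in polynomial time by evaluating the subformulas on the cycle.

By Lemma~\ref{lem:pump}, the identification changes the type of no continuation. So the controller wins this game exactly when $\Enf(r,S)$ holds. It is a safety or reachability game with $O(n)$ positions. It can therefore be solved in polynomial time, and a positional strategy suffices. Attaching the given plans to this strategy proves (2). The exceptional type is $\tp(v^\omega)$.
\end{proof}

\begin{lemma}\label{lem:controlled}
Suppose that every branching component reachable from $r$ is controlled.

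(1) If $\Enf(r,S)$ holds, it is witnessed by a plan of size $2^{n^{O(1)}}$ whose outcomes have only $n^{O(1)}$ different types.

(2) $\Enf(r,S)$ is decidable in polynomial space, given a polynomial-space membership test for $S$.
\end{lemma}
\begin{proof}
We use induction on the components in reverse topological order. The depth of the induction depends only on $T$. If the component $C$ of $r$ is not branching, Lemma~\ref{lem:flat} gives the induction step for both claims.

Let $C$ be controlled. Every move of a state of $C$ that meets $C$ is a singleton, and every edge inside $C$ is given by such a move. Hence $\Enf(r,S)$ holds if and only if one of the following does:

(a) some infinite path in $C$ from $r$ has its type in $S$;

(b) there are a finite path $h$ in $C$ from $r$, a move $M$ of its last state with $M\cap C=\emptyset$, and sets $S_{r'}$ for $r'\in M$, such that $\Enf(r',S_{r'})$ and $F_h(S_{r'})\subseteq S$ for all $r'\in M$.

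A type is described by a formula of length $O(n^2)$. By Theorem~\ref{th:known}(2), case (a) can be tested in polynomial space, and it gives a plan of size $2^{O(n^2)}$ with one outcome.

In case (b), the induction hypothesis lets us take each $S_{r'}$ of polynomial size and witness it by a plan of size $2^{n^{O(1)}}$. List the union of these sets as $\tau_1,\dots,\tau_k$. Associate with each non-empty suffix $h'$ of $h$ the tuple
\[
(\text{first state of }h',\ F_{h'}(\tau_1),\dots,F_{h'}(\tau_k)).
\]
If two suffixes have the same tuple, the longer can be replaced by the shorter. Thus we may assume $|h|\le|C|2^{nk}$. Following $h$, playing $M$ and continuing with the given plans yields a plan of size $2^{n^{O(1)}}$ with at most $k$ outcome types.

To test (b), enumerate $M$ and the sets $S_{r'}$ of polynomial size, and test $\Enf(r',S_{r'})$ recursively. The existence of $h$ is then a reachability question on tuples, with $h$ read backwards. Tuples have polynomial length, so polynomial space suffices by Savitch's theorem.
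\end{proof}

Part (1) of the next lemma is the classical construction.

\begin{lemma}\label{lem:product}
(1) For every $T$, $\Ctl(T)$ is decidable in time $2^{2^{O(n)}}$, and every positive instance has a plan of size $2^{2^{O(n)}}$.

(2) If no component is contested, $\Ctl(T)$ is decidable in space $2^{O(n)}$.
\end{lemma}
\begin{proof}
Take the automaton of Theorem~\ref{th:known}(3), with transition function $\delta$. The product game has positions $(q,t)$, where $t$ is a state of the automaton and gives the priority. A move $M$ of $q$ leads to the positions $(r,\delta(t,\Pi(q)))$ with $r\in M$. A positional winning strategy is a plan, so Theorem~\ref{th:known}(4) proves (1).

For (2), we decide the winner at $(q,t)$ by recursion on the component $C$ of $q$. Suppose first that $C$ has no conjunctive fork. Then each move of a state of $C$ has at most one member in $C$. Call a move at a position over $C$ safe if all its resulting positions outside $C$ are winning. This can be tested recursively. The safe moves define a directed graph on the positions over $C$. A position is winning exactly when it reaches, in this graph, a safe move disjoint from $C$ or a cycle satisfying the parity condition. Positions have length $2^{O(n)}$. So Savitch's theorem decides this in space $2^{O(n)}$, apart from the recursive calls.

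If $C$ has a conjunctive fork, it has no disjunctive fork. We then apply the same procedure in $G^d$ to the complementary condition, using Lemma~\ref{lem:dual} both at $(q,t)$ and outside $C$. The recursion has depth at most $2|Q|$.
\end{proof}

\section{Correctness, completeness and optimality of the algorithm}
We begin with the upper bounds.

\begin{theorem}\label{th:upper}
For every LTL$_{-X}$ formula $\varphi$, Algorithm~\ref{alg} returns a state and a plan enforcing $\varphi$ from it whenever an initial state and an enforcing strategy exist. Otherwise it returns false.

In classes D1--D4, step (4) uses polynomial time, polynomial space, exponential space and doubly exponential time, respectively. In classes S1--S4, every positive instance has a plan of size $O(1)$, $n^{O(1)}$, $2^{n^{O(1)}}$ and $2^{2^{O(n)}}$, respectively, and step (6) finds one.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:arena} we may work in $G$. Lemma~\ref{lem:product} covers D3, D4 and S4.

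In D1 we apply Lemma~\ref{lem:flat} recursively. The depth is constant and each call makes $O(n)$ further calls. Every set that occurs has the form $F_h^{-1}(\{\tau:\varphi\in\tau\})$ with $|h|=O(n)$. Hence the time is polynomial.

In D2 we do the same until a branching component is reached. If it is controlled, so are all branching components reachable from it, and Lemma~\ref{lem:controlled} applies. If it is disturbed, that lemma applies in $G^d$ to the complementary set of types. Lemma~\ref{lem:dual} then gives the answer.

For plans, observe that there is only one strategy from an inactive component, and it is a plan of size at most $2|Q|$. Through active non-branching components we use Lemma~\ref{lem:flat}(2). Each such component multiplies the size bound by $O(n)$, or by $O(1)$ if it is not cyclic. This settles S1 and S2. In S3, Lemma~\ref{lem:controlled}(1) applies at every active branching component. These constructions are effective, because every question $\Enf(r,S)$ is an LTL game and hence decidable.
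\end{proof}

The rest of this section proves matching lower bounds. We use the states of $Q$ as propositions, with $\Pi(q)=\{q\}$. The constructions apply to $G^d$ as well as to $G$.

Let $w$ be a finite path that starts in $Q$ and in which only the last state may be a sink. Define an LTL$_{-X}$ formula $[w]$ by
\[
[q]=q,\qquad [q\bar q]=\Box q,\qquad [qrw']=q\wedge(q\U[rw'])\quad(r\in Q).
\]
Its length is $O(|w|)$. No state of $Q$ has a self-loop in $G$. So a play from a state of $Q$ satisfies $[w]$ exactly when it starts with $w$. If $w$ begins with two states of $Q$, the same holds for plays from sinks.

\begin{lemma}\label{lem:poly}
If some active component is cyclic, then $s_T(n)=\Omega(\sqrt n)$.
\end{lemma}
\begin{proof}
If the component contains a choice state $z$, put $p=z$ and let $\pi$ be empty. Otherwise take any $p$ in the component and a shortest path $\pi z$ from $p$ to a choice state $z$. Let $v$ be a simple cycle starting at $p$. Let $E$ be the set of non-empty prefixes of the paths $v^i\pi z$, $0\le i\le m$.

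We can assign a move $D(q)$ to every state $q$ so that these moves allow all steps of these paths. In the first case this is because $v$ is simple. In the second case the states of $v$ and $\pi$ have only one move. For $h\in E$, let $f(h)$ be the move assigned to its last state, except that $f(v^m\pi z)$ is a move of $z$ other than $D(z)$.

Take the conjunction of $\neg[hr]$ over all $h\in E$ and all successors $r\notin f(h)$. It has length $O(m^2)$ and can be enforced from $p$. Since moves are minimal, induction on $|h|$ shows that an enforcing plan reaches every $h\in E$ and plays $f(h)$ there.

Suppose that the plan states after $v^ip$ and $v^jp$ coincide, where $0\le i<j\le m$. Then so do those after $v^{m-j+i}\pi z$ and $v^m\pi z$, although different moves are played there. So the plan has more than $m$ states. Lemma~\ref{lem:arena} transfers the bound to $T$.
\end{proof}

For the other bounds, we make the players follow chosen paths by declaring a winner at the first departure from them. Let $Y$ be a set of one or two intended successors of $q$. A \emph{verdict} is a set $V$ of successors of $q$ disjoint from $Y$. A step into $V$ will win the play for the controller, and a step outside $V\cup Y$ will lose it. We say that $V$ \emph{grants} $Y'\subseteq Y$ if $V\cup Y'$ contains a move of $q$.

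\begin{lemma}\label{lem:verdict}
(1) For $Y=\{r\}$, some verdict grants $\{r\}$ but not $\emptyset$.

Now let $(q,r,s)$ be a fork and $Y=\{r,s\}$.

(2) If the fork is conjunctive, some verdict grants $Y$ but neither $\{r\}$ nor $\{s\}$.

(3) If it is disjunctive, some verdict grants $\{r\}$ and $\{s\}$ but not $\emptyset$.

(4) If it is neutral, some verdict grants $\{r\}$ but not $\{s\}$.
\end{lemma}
\begin{proof}
For (1) and (2), take $V=M\setminus Y$ for a move $M\supseteq Y$. For (3), take all successors outside a blocker containing $Y$. The claims follow from minimality. For (4), take a move $M$ containing $r$. Then $s\notin M$, and $V=M\setminus\{r\}$ grants $\{r\}$ but not $\emptyset$. If it granted $\{s\}$, the fork would be disjunctive by Lemma~\ref{lem:recognize}.
\end{proof}

If $V$ grants $Y'$, the controller can ensure a step into $Y'$ or an immediate win. If $V$ does not grant $Y\setminus Y'$, every move has a member outside $V\cup(Y\setminus Y')$. In that case the disturbance can ensure a step into $Y'$ or an immediate loss of the controller. Thus in cases (1) and (4) either player can insist on $r$, and we call the step \emph{forced}. In cases (2) and (3) either player can insist on $Y$. The choice within $Y$ belongs to the disturbance in case (2) and to the controller in case (3).

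We next build a \emph{code}, which turns these choices into letters. Let $C$ be a branching component and let $p$ be the first state of a fork of $C$. A \emph{loop} is a path $c$ in $C$ from $p$ such that $cp$ is also a path. Fix distinct loops $c_0,c_1$ in which $p$ occurs only once.

Every fork $(q,r_0,r_1)$ of $C$ gives loops $e_0,e_1$ such that $e_0p$ and $e_1p$ agree up to an occurrence of $q$ and then continue with $r_0$ and $r_1$, respectively. Take a finite full binary tree with a fork assigned to each inner node. Concatenating the corresponding loops along the branch to a leaf $\gamma$ gives a loop $d_\gamma$. We may append one further fixed loop to all the $d_\gamma$. Choose $L>\max_\gamma|d_\gamma|$, and define the \emph{header} and the \emph{windows} by
\[
\eta=c_0^Lp,\qquad w_\gamma=c_0^L\,c_1\,d_\gamma\,c_1\,\eta .
\]
The windows form a tree of paths that branches exactly at the assigned forks.

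We also allow a leaf to have the window $c_0^Lc_1d_\gamma\pi$, where $\pi$ is a shortest path from $p$ to a state $z$. Such a window is used in one of two ways. It may be a \emph{dead end}. Or $z$ may be the first state of the header $\eta'$ of a second code in another component; the window is then extended along $\eta'$, and the windows of the second code are added.

The windows that are not dead ends are the \emph{proper letters}. Each of them begins and ends with a header. The \emph{final letters} are the paths $hr$ such that $h$ begins with a header, $h$ is a prefix of a window but not a proper letter, and $hr$ is not a prefix of a window. There are finitely many letters. Every play that starts with a header starts with exactly one letter.

The \emph{trace} of a play starting with $\eta$ is obtained as follows. Read its first letter. If the letter is proper, continue from the beginning of its closing header. If it is final, repeat it forever. We regard letters as propositions on traces and write $\fin$ for the disjunction of the final letters.

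\begin{lemma}\label{lem:code}
Fix a code. From an LTL formula $\psi$ over its letters one can construct in polynomial time an LTL$_{-X}$ formula $\widehat\psi$ of length $O(|\psi|)$ with the following properties. In the game for $\widehat\psi$ from $p$, every step of the initial header $\eta$ is forced. A play starting with $\eta$ satisfies $\widehat\psi$ if and only if its trace satisfies $\psi$.
\end{lemma}
\begin{proof}
Let $\mu$ be $[\eta]$, or $[\eta]\vee[\eta']$ if there are two headers. Let $\kappa$ be the disjunction of $[w]$ over the proper letters $w$.

We claim that, in a proper letter, $\mu$ holds nowhere strictly between the beginnings of the opening and the closing header. Cut the letter at the occurrences of $p$. An occurrence of $\eta$ needs $L$ consecutive pieces equal to $c_0$. But $d_\gamma$ has fewer than $L$ pieces, is preceded by $c_1$, and is followed by $c_1$ or by a path that never returns to $p$. The same argument applies to the second code. In the window joining the codes, $z$ first occurs in the closing header. This proves the claim. The two beginnings are also not adjacent.

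Put $w^*=[w]$ for every letter $w$, let $*$ commute with Boolean connectives, and set
\begin{align*}
(\X\psi)^*&=\kappa\U\bigl(\neg\kappa\wedge(\neg\mu\U(\mu\wedge\psi^*))\bigr),\\
(\psi_1\U\psi_2)^*&=\bigl(\mu\to(\kappa\wedge\psi_1^*)\bigr)\U(\mu\wedge\psi_2^*).
\end{align*}
At the beginning of a proper letter, the first formula evaluates $\psi^*$ at the beginning of the next letter. At the beginning of a final letter, it evaluates $\psi^*$ on the spot. The second formula inspects the beginnings of letters and cannot pass a final one. By induction, at the beginning of each letter read for the trace, $\psi^*$ holds exactly when $\psi$ holds at the corresponding position of the trace. No argument is duplicated, so $|\psi^*|=O(|\psi|)$.

Finally, choose verdicts for the steps of $\eta$ by Lemma~\ref{lem:verdict}(1). Let $\beta$ be the disjunction of $[hr]$ over the non-empty proper prefixes $h$ of $\eta$ and the states $r$ in the verdict at $h$. Take $\widehat\psi=\beta\vee([\eta]\wedge\psi^*)$.
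\end{proof}

Suppose that a code has no dead ends and that each fork of its tree is given to a player: a conjunctive fork to the disturbance, or a disjunctive fork to the controller. Choose verdicts at these forks by Lemma~\ref{lem:verdict}(2) and (3), and force all other steps. Let $\mathit{Won}$ be the disjunction of the final letters $hr$ with $r$ in the verdict at $h$. For an LTL formula $\chi$ over the proper letters, put
\begin{equation}\label{eq:simulate}
\psi=\Diamond\mathit{Won}\vee(\Box\neg\fin\wedge\chi).
\end{equation}
Consider the game with objective $\chi$ in which the players spell proper letters by choosing at their forks. By the remarks after Lemma~\ref{lem:verdict}, a winning strategy of either player in this game gives one for $\widehat\psi$ from $p$. By determinacy, the two games have the same winner.

We will need a binary counter. Let $\Delta$ be an alphabet not containing $\mathtt0,\mathtt1,\$$. A \emph{record} is an address of $m$ bits, least significant first, followed by a letter of $\Delta$. Using a set of letters for their disjunction, put $\mathit{Rec}=\X^m\Delta\wedge\bigwedge_{0\le i<m}\X^i(\mathtt0\vee\mathtt1)$ and
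\begin{align*}
\mathit{Inc}&=\bigwedge_{0\le i<m}\Bigl((\X^i\mathtt1\leftrightarrow\X^{m+1+i}\mathtt0)\leftrightarrow\bigwedge_{0\le j<i}\X^j\mathtt1\Bigr),\\
\mathit{Count}_m&=\mathit{Rec}\wedge\bigwedge_{0\le i<m}\X^i\mathtt0\wedge
\Box\bigl((\mathit{Rec}\wedge\neg\X^{m+1}\$)\to(\X^{m+1}\mathit{Rec}\wedge\mathit{Inc})\bigr).
\end{align*}
The formula $\mathit{Count}_m$ has length $O(m^3)$. It says that the word, up to the first $\$$ if there is one, consists of records with addresses $0,1,2,\dots$ modulo $2^m$.

\begin{lemma}\label{lem:basic}
(1) If some component is contested, $\Ctl(T)$ is 2EXPTIME-hard.

(2) If some component is controlled, $\Ctl(T)$ is PSPACE-hard and $s_T(n)\ge2^{n^{\Omega(1)}}$.
\end{lemma}
\begin{proof}
(1) Use a code whose proper letters are pairs $(b,c)$. The disturbance chooses $b\in\{0,1\}$, and then the controller chooses $c\in\{0,1,\#\}$. Take an instance of Theorem~\ref{th:known}(5) with $k$ inputs and $k$ outputs, and spread each round over $2k+1$ letters.

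The formula $\chi$ requires $c=\#$ exactly at the first letter of each round. The $j$th input is read from $b$ at offset $j$, and the $j$th output from $c$ at offset $k+j$. We conjoin the given formula, with each proposition replaced by the corresponding test, $\X$ by $\X^{2k+1}$, and $\psi_1\U\psi_2$ by $(\#\to\psi_1)\U(\#\wedge\psi_2)$. A winning strategy of either player carries over by ignoring the unused values. Now apply (\ref{eq:simulate}) and Lemma~\ref{lem:code}.

(2) Give all forks to the controller. The same encoding without inputs reduces LTL satisfiability to $\Ctl(T)$.

For the size bound, take the letters $\mathtt0,\mathtt1,\#$ and $\chi=\mathit{Count}_m$ with $\Delta=\{\#\}$. An enforcing plan has an outcome that spells the unique model of $\chi$. This outcome stays in the controlled component, so all moves along it are singletons. Hence the plan state at the beginning of a record determines its address. There are $2^m$ addresses.
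\end{proof}

The remaining cases use the following description of computations. Here $\fin$ is treated as one additional letter.

\begin{lemma}\label{lem:machine}
Let $\mathcal M$ be a deterministic Turing machine that halts on each input $x$ and uses space $2^{|x|^{O(1)}}$. There are a finite alphabet $\Sigma$ and a set $\mathit{Acc}\subseteq\Sigma$ with the following property. For every $x$ there are a word $\alpha_x\in\Sigma^\omega$ and LTL formulas $\theta_\gamma$ $(\gamma\in\Sigma)$ and $\chi_x$, the formulas being constructible in polynomial time, such that:

(1) $\alpha_x$ contains a letter of $\mathit{Acc}$ if and only if $\mathcal M$ accepts $x$. The position of the first such letter is at least the running time of $\mathcal M$ on $x$.

(2) Each $\theta_\gamma$ is over $\Sigma\cup\{\fin\}$. For every finite prefix $u$ of $\alpha_x$, including the empty one, $u\,\fin^\omega\models\theta_\gamma$ if and only if $u\gamma$ is a prefix of $\alpha_x$.

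(3) $\chi_x$ is over $\Sigma\cup\{\$,\mathtt0',\mathtt1'\}$ and implies $\Diamond\$$. Call $u\in\Sigma^*$ valid if $u\$y\models\chi_x$ for all $y\in\{\mathtt0',\mathtt1'\}^\omega$. Every valid word is a prefix of $\alpha_x$ containing a letter of $\mathit{Acc}$. If $\mathcal M$ accepts $x$, a valid word exists.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{lemma}\label{lem:double}
In each of the following cases, $s_T(n)\ge2^{2^{n^{\Omega(1)}}}$. In cases (1) and (2), $\Ctl(T)$ is also EXPSPACE-hard.

(1) A branching component that is not controlled has a disjunctive or neutral fork.

(2) A disturbed component is reachable from a controlled component.

(3) An active component has a conjunctive fork.
\end{lemma}
\begin{proof}
For hardness, let $\mathcal M$ decide an EXPSPACE-complete language. For plan size, let $\mathcal M$ on input $1^k$ run a binary counter with $2^k$ bits and then accept. This takes at least $2^{2^k}$ steps, while our formulas have length polynomial in $k$. By Lemma~\ref{lem:arena}, it suffices to show that every enforcing plan of $G$ has size at least the position of the first letter of $\mathit{Acc}$ in $\alpha_x$.

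We use the following observation twice.

\textbf{Claim.} Suppose that a plan has an outcome with trace $\alpha_x$. Let $i_t$ be its plan state at the end of the header that opens the $t$th letter. If $i_t$ determines the $t$th letter, then every letter of $\alpha_x$ first occurs at a position no greater than the size of the plan.

Indeed, $i_t$ then also determines $i_{t+1}$. So no new plan state appears in $i_1,i_2,\dots$ after the first repetition.

\textbf{Case 1.} Build a code with proper letters $\Sigma$ from the given fork. For each $\gamma\in\Sigma$ we choose verdicts under which either player can insist that the next letter be $\gamma$.

If the fork is neutral, force every step of $w_\gamma$ by Lemma~\ref{lem:verdict}(1) and (4). Verdicts away from $w_\gamma$ are arbitrary.

If the fork is disjunctive, we use that the component is not controlled. It has an edge $(q',r')$ such that $\{r'\}$ is not a move of $q'$. When building the code, append a loop through this edge to every $d_{\gamma'}$. Give the forks to the controller and force the other steps, with one exception. In each window $w_{\gamma'}$ with $\gamma'\ne\gamma$, use the empty verdict at this last occurrence of $(q',r')$. The disturbance wins at that point, since every move of $q'$ has a member other than $r'$.

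In both subcases, let $\mathit{Won}_\gamma$ be the disjunction of the final letters that are won under the verdicts for $\gamma$. Put
\[
\psi=\bigvee_{\gamma\in\Sigma}(\theta_\gamma\wedge\Diamond\mathit{Won}_\gamma)\ \vee\ (\Box\neg\fin\wedge\Diamond\mathit{Acc}).
\]
After a prefix of $\alpha_x$ has been spelled, Lemma~\ref{lem:machine}(2) shows that the verdicts in force are those for the next letter of $\alpha_x$. So either player can ensure the trace $\alpha_x$ or win at a final letter. Hence $\widehat\psi$ can be enforced from $p$ if and only if $\mathcal M$ accepts $x$.

An enforcing plan therefore has an outcome with trace $\alpha_x$. From $i_t$ it permits no proper letter other than the $t$th letter of $\alpha_x$. In the disjunctive subcase, any other letter would pass an empty verdict and allow a loss. In the neutral subcase, the move played at a fork contains the forced successor. It cannot also contain the other successor, because the fork is not conjunctive. The claim applies.

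\textbf{Case 2.} In the controlled component $C$, use a code with leaves $\Sigma\cup\{\$\}$ and give the forks to the controller. The window of $\$$ leads to a second code in the disturbed component. This code has letters $\mathtt0',\mathtt1'$, chosen by the disturbance. Apply (\ref{eq:simulate}) with $\chi=\chi_x$. The controller wins exactly when a valid word exists, that is, when $\mathcal M$ accepts $x$.

An enforcing plan follows a single path while it is in $C$, because every move meeting $C$ is a singleton. The disturbance can insist on proper letters, so this path spells some $u\in\Sigma^*$ and then leaves $C$ in the window of $\$$. Every continuation $y$ is possible, so $u$ is valid. No plan state repeats on the path in $C$, since the plan would otherwise stay in $C$ forever. Its size is thus at least $|u|$, and Lemma~\ref{lem:machine}(3) gives the bound.

\textbf{Case 3.} Let $z$ be a choice state reachable from the component, with distinct moves $M$ and $M'$. Use a code with proper letters $\Sigma$ and, for each $\gamma\in\Sigma$, an additional dead end $h_\gamma$ ending at $z$. Give the forks to the disturbance and force all other steps of the windows. Let $\mathit{Won}$ collect the winning departures from these steps.

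Let $\mathit{Yes}_\gamma$ be the disjunction of the final letters $h_\gamma r$ with $r\in M$. Define $\mathit{No}_\gamma$ in the same way with $M'$. Put
\[
\psi=\Box\neg\fin\vee\Diamond\mathit{Won}\vee\bigvee_{\gamma\in\Sigma}\bigl((\theta_\gamma\wedge\Diamond\mathit{Yes}_\gamma)\vee(\neg\theta_\gamma\wedge\Diamond\mathit{No}_\gamma)\bigr).
\]
The controller can enforce $\widehat\psi$. At the end of $h_\gamma$, after the proper letters $u$, it plays $M$ if $u\,\fin^\omega\models\theta_\gamma$ and $M'$ otherwise. By minimality of moves, every enforcing plan must play exactly so.

Such a plan also permits all sequences of proper letters and all dead ends, since the disturbance chooses them. In particular, it has an outcome with trace $\alpha_x$. The moves that it plays at the dead ends reached from $i_t$ determine the $t$th letter, by Lemma~\ref{lem:machine}(2). The claim applies.
\end{proof}

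We can now prove the main theorem.

\begin{theorem}\label{th:main}
Let $T$ be any finite, non-blocking alternating transition system. Algorithm~\ref{alg} is correct and complete for all LTL$_{-X}$ formulas and all valuations. With $T$ fixed, and with the formula and the valuation as input, the complexity of $\Ctl(T)$ and the growth of $s_T(n)$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{cl@{\qquad\qquad}cl}
class & $\Ctl(T)$ & class & $s_T(n)$\\\hline
D1 & in P & S1 & $\Theta(1)$\\
D2 & PSPACE-complete & S2 & $n^{\Theta(1)}$\\
D3 & EXPSPACE-complete & S3 & $2^{n^{\Theta(1)}}$\\
D4 & 2EXPTIME-complete & S4 & $2^{2^{n^{\Theta(1)}}}$
\end{tabular}
\end{center}
The constants may depend on $T$. The decision step of the algorithm and the returned plan meet the corresponding upper bounds. The classes are computable in time polynomial in the size of $T$.
\end{theorem}
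\begin{proof}
By Theorem~\ref{th:upper} and Lemma~\ref{lem:recognize}, only the lower bounds remain. PSPACE and EXPSPACE are closed under complement. So, by Lemma~\ref{lem:dual}, hardness for these classes passes from $G^d$ to $G$ on negating the formula.

In D2, one of $G$ and $G^d$ has a controlled component, and Lemma~\ref{lem:basic}(2) applies. In D4, Lemma~\ref{lem:basic}(1) applies.

In D3, suppose first that there is a mixed component. It is mixed in both arenas, and each of its forks is disjunctive or neutral in at least one of them. So Lemma~\ref{lem:double}(1) applies. Otherwise a path meets a controlled and a disturbed component. In one of the two arenas the controlled component comes first, and Lemma~\ref{lem:double}(2) applies.

The lower bound is trivial in S1. It follows from Lemma~\ref{lem:poly} in S2 and from Lemma~\ref{lem:basic}(2) in S3.

In S4, suppose first that some active branching component is not controlled. Take one of its forks. If the fork is conjunctive, Lemma~\ref{lem:double}(3) applies, and otherwise Lemma~\ref{lem:double}(1) applies. Suppose finally that all active branching components are controlled. By the definition of S4, one of them reaches a branching component that is not controlled, and hence is inactive. Each state of that component has only one move, so the component is disturbed. Lemma~\ref{lem:double}(2) applies.
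\end{proof}

In particular, a reactive plan exists whenever a strategy does. Section~4 of \cite{ZZY} shows, using the completeness theorem for the planner of \cite{KBS}, that the algorithm given there succeeds whenever a reactive plan exists. Its completeness therefore extends to all LTL$_{-X}$ formulas. This last consequence needs only the classical Lemma~\ref{lem:product}(1). Theorem~\ref{th:main} does not depend on the planner.

\section{Conclusion and future work}
We have given a control strategy algorithm that is complete for all LTL$_{-X}$ formulas. For each fixed finite, non-blocking system, we have also located the control problem in one of four complexity classes and the plan size in one of four growth classes. The algorithm attains both (Theorem~\ref{th:main}).

Two questions remain. First, the exponents hidden in $n^{\Theta(1)}$ have not been determined. Second, our lower bounds use a valuation that distinguishes the states. If the valuation must factor through a non-injective observation function, the upper bounds still hold, but the problem may become easier. It would be interesting to classify systems under this restriction.

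\appendix
\section{Proof of Lemma~\ref{lem:machine}}
We may assume that $\mathcal M$ has one tape, infinite to the right. Choose $m\ge2$, polynomial in $|x|$, such that the computation on $x$ stays within $N-2$ cells, where $N=2^m$. Write the configurations one after another, each with $N-2$ cells and preceded by a separator. Attach the machine state to the scanned cell, and repeat the halting configuration forever.

This gives a sequence $\xi_0\xi_1\cdots$ over a fixed alphabet $\Delta$. Corresponding cells of consecutive configurations are $N-1$ places apart. So there is a fixed function $g$ with
\begin{equation}\label{eq:recurrence}
\xi_{t+N}=g(\xi_t,\xi_{t+1},\xi_{t+2})\qquad(t\ge0).
\end{equation}
All but $O(|x|+1)$ of $\xi_0,\dots,\xi_{N-1}$ are blank. Hence for each $\gamma\in\Delta$ there is a Boolean formula $\iota_\gamma$ of polynomial size that holds of the bits of $t<N$ exactly when $\xi_t=\gamma$.

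Let $\Sigma$ be the disjoint union of $\Delta$ and $\{\mathtt0,\mathtt1\}$. Let $\mathit{Acc}$ consist of the letters carrying the accepting state. Record $t$ is the address $t\bmod N$ followed by $\xi_t$, and $\alpha_x$ is the concatenation of all records. Then (1) holds.

For formulas $Y=(Y_0,\dots,Y_{m-1})$ and $\gamma\in\Delta$, put
\begin{align*}
\mathit{Match}(Y)&=\bigwedge_{0\le i<m}\bigl((Y_i\wedge\X^i\mathtt1)\vee(\neg Y_i\wedge\X^i\mathtt0)\bigr),\\
\mathit{Out}_\gamma&=\bigvee_{g(a,b,c)=\gamma}\bigl(\X^ma\wedge\X^{2m+1}b\wedge\X^{3m+2}c\bigr).
\end{align*}
In a sequence of records, $\mathit{Match}(Y)$ holds exactly at the beginnings of the complete addresses whose bits are the current truth values of $Y$. At the beginning of a record, $\mathit{Out}_\gamma$ says that $g$ maps the data letters of this record and the next two to $\gamma$.

\textbf{Proof of (2).} On $u\,\fin^\omega$, the formula
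\[
\mathit{Last}_j(a)=\Diamond\bigl(a\wedge\X^{j-1}(\neg\fin\wedge\X\,\fin)\bigr)
\]
says that the $j$th letter from the end of $u$ exists and is $a$. It has this meaning at the first position and at every position up to that letter. Let $u$ be a prefix of $\alpha_x$. We distinguish two cases, which these formulas can tell apart.

Suppose that $u$ does not end with $m$ bits. Then the next letter is an address bit. It is $\mathtt0$ if $u$ contains no letter of $\Delta$. Otherwise $u$ ends with a complete record followed by $i$ bits, where $0\le i<m$. Number the address bits from $0$. The next letter is bit $i$ of that record, flipped if bits $0,\dots,i-1$ of that record are all $\mathtt1$. This is expressed by a Boolean combination of polynomial size of the formulas $\mathit{Last}_j(a)$ with $j\le2m$.

Suppose that $u$ ends with $m$ bits, which form the address of record $t$. Put $Y_i=\mathit{Last}_{m-i}(\mathtt1)$ and $\mathit{Old}=\mathit{Match}(Y)\wedge\X^m\neg\fin$. Then $\mathit{Old}$ holds exactly at the beginnings of the earlier records with this address. If there is none, then $t<N$. Otherwise the last one is record $t-N$, and the two records after it are complete because $N\ge4$. By (\ref{eq:recurrence}), the next letter is $\gamma\in\Delta$ exactly when
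\[
\bigl(\Box\neg\mathit{Old}\wedge\iota_\gamma(Y)\bigr)\vee\Diamond\bigl(\mathit{Old}\wedge\mathit{Out}_\gamma\wedge\X\Box\neg\mathit{Old}\bigr)
\]
holds. Combining the two cases gives $\theta_\gamma$.

\textbf{Proof of (3).} Now put $Y_i=\Diamond(\$\wedge\X^{i+1}\mathtt1')$. On $u\$y$, these formulas give the first $m$ bits of $y$ at every position up to $\$$. The formula $\mathit{Match}(Y)$ is false from $\$$ onwards. Let
\[
\mathit{Next}_\gamma=\Box\neg\mathit{Match}(Y)\vee\bigl(\neg\mathit{Match}(Y)\U(\mathit{Match}(Y)\wedge\X^m\gamma)\bigr).
\]
It says that the first record with address $Y$ from the current position on, if there is one, carries $\gamma$. Define
\begin{align*}
\chi_x={}&\Diamond\$\wedge\Diamond\mathit{Acc}\wedge\mathit{Count}_m\wedge\bigwedge_{\gamma\in\Delta}\bigl(\iota_\gamma(Y)\to\mathit{Next}_\gamma\bigr)\\
&\wedge\bigwedge_{\gamma\in\Delta}\Box\bigl((\mathit{Match}(Y)\wedge\mathit{Out}_\gamma)\to\X\,\mathit{Next}_\gamma\bigr).
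\end{align*}
The first three conjuncts say that $u$ is a sequence of correctly addressed records containing a letter of $\mathit{Acc}$. The fourth holds for all $y$ exactly when each record $t<N$ present in $u$ carries $\xi_t$. The fifth holds for all $y$ exactly when the data letters of $u$ obey (\ref{eq:recurrence}).

By induction on $t$, the valid words are therefore exactly the prefixes of $\alpha_x$ that consist of complete records and contain a letter of $\mathit{Acc}$. This proves (3). All the formulas above have polynomial length and can be written down in polynomial time.

\end{document}
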